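# When Can Inertia Replace Sampling? Curb Sets, Pebbles, and Long-Run Behavior in Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies two populations whose members either keep their strategies or adopt an $\epsilon$-best reply to the current play of the other population. Blume [1994] showed that, for small $\epsilon>0$ and large populations, this rule converges to *minimal curb sets* in games no larger than $3\times 3$. I show that it does so whenever one player has at most four strategies, and that it fails on an open set of $5\times 6$-games. Only the size $5\times 5$ remains undecided. In larger games, reaching a curb set can require the solution of a pebbling problem. As a result, deciding whether the rule converges in a given two-player game is PSPACE-complete, even if agents can also draw samples of a fixed size. If agents make mistakes, it is PSPACE-hard to decide whether a strict equilibrium is stochastically stable, even when it is the only minimal curb set.

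## 1 Introduction

This paper asks what sampling does for a population of myopic agents, and whether one can tell from the payoffs of a game when it is needed. The setting is the dynamic of Blume [1994]. In each period an agent replies to the true distribution of play, replies to a sample drawn with replacement, or does nothing.

The candidates for long-run outcomes are the *minimal curb sets* of Basu and Weibull [1991]. A learning process can leave every smaller set if its agents entertain a rich enough collection of beliefs. Hurkens [1995] assumes such beliefs directly, and Young [1998] obtains them from large samples of a long history. Blume obtains them from sampling with replacement, with samples that are large relative to the game.

Blume also observes that inertia produces a variety of beliefs by itself, because any fraction of a population may revise. He proves that this suffices in two-player games with at most three strategies per player, and leaves open how far the observation extends. To my knowledge his bound has not been improved, and the question of how to recognize the games in which inertia suffices has not been posed.

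The answer turns on space. An agent who samples can believe in a mixture as soon as each ingredient is played by one opponent. An agent who sees the true distribution believes in it only if the opponents actually play it. Population shares sum to one, and so ingredients that are needed at the same time compete for room. Enlarging the population does not relax this constraint.

I obtain three results, all for two populations.

The first locates the point at which the constraint starts to bind. If one player has at most four strategies, then for small $\epsilon>0$ and large populations inertia suffices, however many strategies the other player has (Proposition 1). Four cannot be replaced by five, since convergence fails at every population size on an open set of $5\times6$-games (Proposition 4).

The second shows that the constraint can be as intricate as the space requirement of a computation. From a directed acyclic graph and a number $k$ I build a game whose only minimal curb set is a strict equilibrium. Large populations find it if the graph can be pebbled with $k$ pebbles. From a suitable initial state they never find it if $k+3$ pebbles are needed. Deciding convergence is therefore PSPACE-complete, for the rule without sampling and for every fixed sample size (Proposition 2). By contrast, Benisch, Davis and Sandholm [2010] compute all minimal curb sets of a two-player game in polynomial time. Blume's large samples thus turn an intractable description of long-run behavior into a tractable one.

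The third shows that mistakes do not remove the difficulty. In the same games, a set of states that uses no curb strategy can be selected over the strict equilibrium, and deciding which is selected is PSPACE-hard (Proposition 3). Without sampling, this also holds for mutations of the kind used by Kandori, Mailath and Rob [1993].

Two other lines of work are related. Viossat [2015] shows that the continuous-time best-reply dynamic can eliminate all equilibrium strategies. There, revising agents are a representative cross-section of the population. Here any group may revise, so a counterexample must withstand many more paths. Fabrikant and Papadimitriou [2008] and Mirrokni and Skopalik [2009] prove that recurrence under best replies is PSPACE-complete in succinctly described games with many different players. Here there are just two kinds of agents and one explicit bimatrix, and hardness survives large populations, approximate replies and noise. The hardness of pebbling itself is due to Gilbert, Lengauer and Tarjan [1980], and I use the strengthening by Chan, Lauria, Nordström and Vinyals [2015].

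Section 2 fixes notation. Section 3 treats the dynamic without mistakes, and Section 4 adds them. Section 5 gives the $5\times6$ example, and Section 6 concludes.

## 2 The Setup

Let $G$ be a finite two-player game with *rows* $a\in S_1$ and *columns* $b\in S_2$. Write $u_1(a,y)$ and $u_2(b,x)$ for the payoffs against $y\in\Delta(S_2)$ and $x\in\Delta(S_1)$. Pure strategies are identified with vertices of these simplices, and $[y,y']$ denotes a line segment. A strategy is an *$\epsilon$-best reply* if its payoff is at most $\epsilon$ below the best one.

A nonempty set $Q_1\times Q_2\subseteq S_1\times S_2$ is *curb* if $Q_1$ contains all best replies to beliefs in $\Delta(Q_2)$ and $Q_2$ contains all best replies to beliefs in $\Delta(Q_1)$. It is *minimal* if no proper subset is curb. A *curb strategy* is one that belongs to a minimal curb set. Each player has at least one.

## 3 Dynamics

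There are $N_1$ row agents and $N_2$ column agents. The *state* $(x,y)$ records the distributions of the strategies they have adopted. In each period, independently across agents, one of three things happens.

- With probability $\lambda_1>0$ the agent *best responds*. She adopts an $\epsilon$-best reply to the current play of the other population.
- With probability $\lambda_2\geq0$ she *samples*. She draws $r$ times with replacement from the strategies adopted in the other population, and adopts an $\epsilon$-best reply to the sample frequencies.
- With probability $\lambda_3>0$ she keeps her strategy.

Each $\epsilon$-best reply is chosen with positive probability. The case $\lambda_2=0$ is Blume's $\epsilon$-best-reply rule, which I call the *simple rule*.

With probability $\eta$ an agent makes a *mistake* and plays a draw from a fixed distribution of full support in place of her adopted strategy. Mistakes affect what best responders see, and nothing else. Until Section 4, $\eta=0$.

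The process *converges* if from every state it almost surely enters the set of states supported on some minimal curb set and stays there.

### 3.1 The Simple Rule in $4\times j$-Games

Fix $\epsilon>0$. It is convenient to work with arbitrary states in $\Delta(S_1)\times\Delta(S_2)$ and with strict inequalities. Let

$$\beta_1(y):=\{a\mid u_1(a,y)>\max_{a'}u_1(a',y)-\epsilon\},\qquad R_a:=\{y\mid a\in\beta_1(y)\},$$

and define $\beta_2(x)$ likewise. The sets $R_a$ are open. A *move* leads from $(x,y)$ to any $(x',y')$ with

$$x'(a)\le x(a)\ \ \forall a\notin\beta_1(y),\qquad y'(b)\le y(b)\ \ \forall b\notin\beta_2(x).$$

A *path* is a finite sequence of moves. Large populations can follow any path closely.

**Lemma 1** *If a path leads from one pure state to another, then for all sufficiently large $N_1,N_2$ the process goes from the first to the second with positive probability.*

**Proof:** Let the path be $(x^t,y^t)_{t=0}^T$. Implement each move by transferring mass from the rows that shrink to the rows that grow. Concatenating these transfers gives a distribution over individual histories in $S_1^{T+1}$ with marginals $x^t$, in which a history changes after date $t$ only to a row in $\beta_1(y^t)$. Approximate it by a distribution of $N_1$ agents over the same histories, and do the same for columns. The first and last states are unchanged. Since the inequalities defining $\beta_1,\beta_2$ are strict, every prescribed switch remains an $\epsilon$-best reply when the populations are large. □

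The same proof works for $\epsilon=0$ if every strategy adopted along the path is a unique best reply.

There are finitely many pure states. Hence each of them leads to a pure state $\omega$ that can be regained from every pure state to which $\omega$ leads. Call the set $C$ of all states reachable from such an $\omega$ a *class*. Every state leads to a pure state in one move. Thus no move leaves $C$, and any state of $C$ leads to any other.

Let $X$ and $Y$ be the projections of $C$ on $\Delta(S_1)$ and $\Delta(S_2)$, and put

$$A:=\bigcup_{y\in Y}\beta_1(y),\qquad B:=\bigcup_{x\in X}\beta_2(x).$$

I will use three facts.

(a) Every state in $C$ is supported on $A\times B$. Indeed, it can be reached from a pure state in $A\times B$ by adopting only strategies in $A$ and $B$.

(b) Against any $y\in Y$, the best payoff in $A$ is the best payoff in $S_1$.

(c) $Y$ is connected, since a move from $y$ to $y'$ can be stopped anywhere on $[y,y']$.

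The goal is to show that $A\times B$ is curb if $\#(A)\le3$. A standard argument from linear programming limits the beliefs that need to be checked. Call $u_1(a,y)-\max_{a'\in A'}u_1(a',y)$ the *advantage* of $a$ over $A'$ at $y$.

**Lemma 2** *For nonempty $A'\subseteq S_1$ and $B'\subseteq S_2$, the advantage of $a$ over $A'$ is maximized on $\Delta(B')$ at a point $y$ whose support has no more elements than there are rows that are best within $A'$ against $y$.*

**Proof:** Take a maximizer, and a row $a'$ that is best within $A'$ there. On the polytope of those $y\in\Delta(B')$ at which $a'$ is best within $A'$, the advantage is linear, and so it is maximized at a vertex. If $\ell$ rows are best at this vertex, its positive coordinates are uniquely determined by $\ell-1$ indifference equations and the condition that they sum to one. There are therefore at most $\ell$ of them. □

The next lemma finds a state from which the row population can go anywhere in $\Delta(A)$. It relies on both populations moving in the same period.

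**Lemma 3** *If $\#(A)\le3$, then $C$ contains a state $(a,y)$ with $a\in A$ and $A\setminus\{a\}\subseteq\beta_1(y)$.*

**Proof:** This is trivial if $\#(A)=1$. Otherwise, the open sets $R_a$, $a\in A$, cover the connected set $Y$, and each meets it. Hence there are $y^1\in Y$ and distinct $a_1,a_2\in\beta_1(y^1)$. Then $[a_1,a_2]\times\{y^1\}\subseteq C$, which settles the case $\#(A)=2$. Let $A=\{a_1,a_2,a_3\}$, and suppose that the lemma fails.

Let $B'$ be the union of the sets $\beta_2(x)$ over $x\in[a_1,a_2]$. For $b\in B'$ choose $x_b\in[a_1,a_2]$ with $b\in\beta_2(x_b)$. A single move from $(x_b,y^1)$ shows that

$$[a_1,a_2]\times[y^1,b]\subseteq C.\tag{1}$$

In particular $(x_{b'},b)\in C$ for all $b,b'\in B'$, and therefore $[b,b']\subseteq Y$.

I claim that $a_3\notin\beta_1(b)$ for all $b\in B'$. Otherwise the open sets $R_{a_3}$ and $R_{a_1}\cup R_{a_2}$, which cover $[y^1,b]$, would both meet it. Some $y$ on this segment would then have $a_3$ and one of $a_1,a_2$ in $\beta_1(y)$. By (1), pairing $y$ with the other of $a_1,a_2$ would give the required state.

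Now start at $(a_1,b)$, for some $b\in B'$, and follow a path to the first state at which $a_3\in\beta_1(y)$. Before that state is reached, only $a_1$, $a_2$ and columns in $B'$ can be adopted. Hence the advantage of $a_3$ over $\{a_1,a_2\}$ exceeds $-\epsilon$ somewhere on $\Delta(B')$. By Lemma 2 it does so at a point $\hat y$ that is either pure, or lies inside an edge $[b,b']$ of $\Delta(B')$ and gives $a_1$ and $a_2$ equal payoffs. In both cases $\hat y\in Y$, so that $a_3\in\beta_1(\hat y)$ by (b). The claim rules out the pure case.

Name the endpoints so that $a_1$ is at least as good as $a_2$ at $b$, and $a_2$ is at least as good as $a_1$ on $[\hat y,b']$. By the claim and (b), $a_1\in\beta_1(b)$ and $a_2\in\beta_1(b')$. The sets $R_{a_2}$ and $R_{a_3}$ cover $[\hat y,b']$ and both meet it, so they share a point $y'$ of it. One move leads from $(x_{b'},b)$ to $(a_1,y')$, which is the required state. This is a contradiction. □

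Call $y^*\in\Delta(B)$ an *equalizer* if all rows in $A$ earn the same payoff against it. It is a familiar fact that the ranking of these rows is constant along rays issuing from such a point (see Gaunersdorfer and Hofbauer [1995]). Column agents who rest in the proportions $y^*$ thus take up no room, and one can accumulate them a few at a time.

**Lemma 4** *Every equalizer lies in the closure of $Y$.*

**Proof:** Take a path $(x^t,y^t)_{t=0}^T$ in $C$ that returns to its starting point, and such that each $b\in B$ lies in $\beta_2(x^t)$ for some $t<T$. Let $q_b^t$ equal $y^0$ up to and including the first such date, and $b$ afterwards. Put $q^t:=\sum_{b\in B}y^*(b)q_b^t$. Then $q^0=y^0$, $q^T=y^*$, and from $q^t$ to $q^{t+1}$ only columns in $\beta_2(x^t)$ grow.

Choose $\gamma\in(0,1)$ so small that $\hat y^t:=(1-\gamma)y^t+\gamma q^t$ satisfies $\beta_1(y^t)\subseteq\beta_1(\hat y^t)$ for all $t$. For $\delta\in(0,1]$ let

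$$y^t_\delta:=(1-\delta)y^*+\delta\hat y^t.$$

Suppose $(x^t,y^t_\delta)\in C$. Payoff differences within $A$ at $y^t_\delta$ are $\delta$ times those at $\hat y^t$. With (b), this gives $\beta_1(y^t)\subseteq\beta_1(y^t_\delta)$. Also, only columns in $\beta_2(x^t)$ grow from $y^t_\delta$ to $y^{t+1}_\delta$. Hence $(x^{t+1},y^{t+1}_\delta)\in C$.

Since $x^T=x^0$ and $y^T_\delta=y^0_{(1-\gamma)\delta}$, we have shown that $(x^0,y^0_\delta)\in C$ implies $(x^0,y^0_{(1-\gamma)\delta})\in C$. Start with $\delta=1$, where $y^0_1=y^0$, and iterate. □

Together these lemmas show that a class can fail to be curb only if it uses at least four strategies of each player.

**Lemma 5** *If $\#(A)\le3$ or $\#(B)\le3$, then $A\times B$ is curb.*

**Proof:** By symmetry let $\#(A)\le3$, and let $(a,y^0)$ be the state given by Lemma 3. One move shows that $\Delta(A)\times\{y^0\}\subseteq C$. Hence $B$ contains all best replies to $\Delta(A)$.

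Next, every edge of $\Delta(B)$ lies in $Y$. Given two columns in $B$, choose points of $\Delta(A)$ at which they belong to $\beta_2$. Name the columns $b,b'$ and the points $x,x'$ so that $x'(a)\le x(a)$. One move leads from $(x,y^0)$ to $(x',b)$, and a second leads to $(x',y)$ for any $y\in[b,b']$.

Finally, let $\bar a$ be a best reply to a belief in $\Delta(B)$. Its advantage over $A$ is nonnegative there. By Lemma 2 it is also nonnegative at a point that either has at most two columns in its support or is an equalizer. This point is in the closure of $Y$, by the previous paragraph or by Lemma 4. Thus the advantage exceeds $-\epsilon$ at some $y\in Y$. By (b), $\bar a\in\beta_1(y)\subseteq A$. □

This yields the first main result. It requires no genericity, and it holds whether or not anyone samples.

**Proposition 1** *Suppose that one player has at most three strategies that are not curb strategies. In particular, $G$ may be any $i\times j$-game with $\min\{i,j\}\le4$. Then there is $\bar\epsilon>0$ such that for each $0<\epsilon<\bar\epsilon$ there is $\bar N$ such that the process converges whenever $N_1,N_2>\bar N$.*

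**Proof:** By compactness there is $\bar\epsilon>0$ such that, for $\epsilon<\bar\epsilon$, no strategy outside a minimal curb set is an $\epsilon$-best reply to a belief supported on that set. The process then cannot leave the states supported on such a set.

Let the row player be the one in the hypothesis. Every pure state leads to a class. If $\#(A)\ge4$, then $A$ contains a curb strategy by counting. If $\#(A)\le3$, it does so by Lemma 5. All row agents can adopt this strategy, and all column agents can then adopt the same best reply to it. The result is a pure state in a minimal curb set.

Choose $\bar N$ so that Lemma 1 applies to these finitely many paths. From any state the process can reach a pure state in one period. Since the Markov chain is finite, absorption is almost sure. □

Blume's Proposition 3 says that in games up to $3\times3$ no strategy of a minimal curb set is lost once the set is reached. This extends as well.

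**Corollary 1** *Let $Q$ be a minimal curb set of any two-player game. Suppose that one player has at most three strategies in $Q$, or that both have four. For small $\epsilon>0$ and sufficiently large populations, every recurrent communication class supported on $Q$ uses every strategy in $Q$.*

**Proof:** The recurrent communication class contains a pure state. For $\epsilon<\bar\epsilon$ this state leads to a class with $A\times B\subseteq Q$. Then $A\times B=Q$, by Lemma 5 and minimality or, if $\#(A)=\#(B)=4$, by counting. Each strategy in $A$ or $B$ occurs in a pure state of $C$. Apply Lemma 1. □

### 3.2 Pebbling

Let $D$ be a directed acyclic graph with a single sink $z$, in which each vertex has at most two immediate predecessors. In the *pebble game* one starts with no pebbles on $D$. A pebble may be placed on an empty vertex all of whose immediate predecessors carry pebbles, and any pebble may be removed at any time. Let $\mathrm{Peb}(D)$ be the least number of pebbles with which $z$ can be reached. Chan, Lauria, Nordström and Vinyals [2015, Section 1.1] prove the following.

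*For every fixed positive integer $K$, it is PSPACE-hard, given $D$ and $k$, to distinguish $\mathrm{Peb}(D)\le k$ from $\mathrm{Peb}(D)\ge k+K$.*

Number the vertices $1,\dots,n$ so that $n$ has no predecessor. Assume $3\le k\le n$ and put $m:=k(n+1)$. In this subsection and the next section, $N_1=N_2=N$. Call a fraction $1/m$ of the row population a *unit*.

The game $G(D,k)$ has rows $c$, $o$ and $a_1,\dots,a_n$. Its columns are $b_0,b_1,\dots,b_n$, $b^*$, and one column $g_{wv}$ for each arc $w\to v$. The payoffs are

$$
\begin{aligned}
u_1(c,y)&=0,\\
u_1(o,y)&=4-8k\,y(b_0),\\
u_1(a_v,y)&=3-4k\,(1-y(b_v))+\mathbf 1_{\{v=z\}}(4k+2)\,y(b^*),\\[4pt]
u_2(b_v,x)&=(2n+2)\,\big(2vm\,x(c)-v^2\big)\qquad(0\le v\le n),\\
u_2(g_{wv},x)&=u_2(b_v,x)+2n+1-2m\,x(a_w),\\
u_2(b^*,x)&=1-32m\,(1-x(a_z)).
\end{aligned}
$$

These functions are affine, and so they define a bimatrix. Its entries are integers of polynomial size.

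A pebble on $v$ is represented by $n+1$ units on $a_v$. The number of units on $c$ names the vertex to be pebbled next. The column $g_{wv}$ blocks $b_v$ unless the predecessor $w$ carries a pebble. The row $o$ is a resting place.

The following best replies are all unique.

(d) The best reply to $b_0$ is $c$, to $b_n$ it is $o$, and to $b^*$ it is $a_z$. For $v\geq1$, the best reply to $y_v:=(1-\frac1{2k})b_v+\frac1{2k}b_0$ is $a_v$.

(e) The best reply to $c$ is $b_n$, and to $a_z$ it is $b^*$.

(f) Let $0\le v\le n$. Suppose that $m\,x(c)=v$, that $m\,x(a_w)\ge n+1$ for every arc $w\to v$, and that $x(a_z)\le1-\frac1{16m}$. Then the best reply to $x$ is $b_v$.

Statement (d) follows by substitution. For instance, against $y_v$ the row $a_v$ earns $1$, while $o$ and $c$ earn $0$. For (f), note that $b_v$ earns at least $0$ and beats each other $b_{v'}$ by $(2n+2)(v-v')^2$. The column $g_{wv'}$ adds at most $2n+1$ to the payoff of $b_{v'}$, and adds at most $-1$ if $v'=v$. Finally $b^*$ earns at most $-1$. The same comparisons give (e), because $m>n$ and no arc enters $n$.

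Let $E:=(a_z,b^*)$ and $O:=(o,b_0)$. Both best replies at $E$ win by a margin of $1$, so $E$ is absorbing for $\epsilon\le\frac12$.

**Lemma 6** *The only minimal curb set of $G(D,k)$ is the strict equilibrium $E$. From every state the process can reach $E$ or $O$.*

**Proof:** By (f) with $v=0$, the best reply to any row other than $c$ and $a_z$ is $b_0$. Thus alternating best replies, started at any row, lead either to $E$ or into the cycle $b_0,c,b_n,o,b_0$. Since all row agents can adopt the same best reply to the current state, the second claim follows.

It also follows that every curb set contains $E$ or contains $c$, $o$ and $b_0$. In the latter case suppose that it contains $a_w$ for every arc $w\to v$. Consider the belief with $v$ units on $c$, with $n+1$ units on each such $a_w$, and with the rest on $o$. It exists because $k\ge3$. By (f) the set contains $b_v$, and by (d) it contains $a_v$. By induction along the graph it contains $a_z$, and hence $b^*$. □

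The next two lemmas relate the process to the pebble game. The populations can carry out any pebbling with $k$ pebbles, and they can do little more.

**Lemma 7** *Let $\mathrm{Peb}(D)\le k$. If $N$ is a multiple of $2m$ or is sufficiently large, the process can go from $O$ to $E$, for any $\epsilon\geq0$.*

**Proof:** Let $2m$ divide $N$. Represent a configuration of pebbles by a state $(x,b_0)$ with $x(c)=x(a_z)=0$, in which $n+1$ units are *reserved* on $a_w$ for each pebbled $w$. The other units are *free*. The state $O$ represents the empty configuration. To remove a pebble, cancel its reservation.

Before a pebble is placed on $v$, at most $k-1$ vertices are pebbled, so at least $n+1$ units are free. Take four steps, in each of which the other population is inactive.

1. Exactly $v$ free units adopt $c$.
2. A fraction $1-\frac1{2k}$ of the column agents adopt $b_v$.
3. All free units, including those on $c$, adopt $a_v$, and $n+1$ of them are reserved.
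4. All column agents adopt $b_0$.

When $v=z$, let all row agents adopt $a_z$ in step 3 and all column agents adopt $b^*$ in step 4. By (d)–(f), each adopted strategy is a unique best reply. Other large $N$ are covered by the remark after Lemma 1. □

For the converse I allow a limited number of mistakes, which will be useful in Section 4.

**Lemma 8** *Let $0\le\epsilon\le\frac12$ and $r\le k$. Consider a history that starts at $O$, and in each period of which at most a fraction $\frac1{8m}$ of either population makes a mistake. If $a_z$ or $b^*$ is ever adopted, then $\mathrm{Peb}(D)\le k+2$.*

**Proof:** Let $(x^t,y^t)$ be the states, and let $T$ be the first date at which the state uses $a_z$ or $b^*$. Define sets of vertices

$$H_t:=\{v\mid m\,x^t(a_v)>n\},\qquad W_t:=\{v\ge1\mid y^t(b_v)>\tfrac12\}.$$

Since $m\le(k+1)n$, we have $\#(H_t)\le k$. Clearly $\#(W_t)\le1$. I claim that at each date $t<T$:

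(i) nobody adopts $b^*$;

(ii) if someone adopts $a_v$, then $v\in W_t$;

(iii) if someone adopts $b_v$, $v\ge1$, then all immediate predecessors of $v$ are in $H_t$.

Consider first a best responder. Each frequency she sees differs from that in $(x^t,y^t)$ by at most $\frac1{8m}$. Thus $b^*$ earns at most $5-32m$, while $b_0$ earns $0$. If $v\notin W_t$, then $a_v$ earns at most $3-2k+\frac{8k+2}{8m}<-2$, while $c$ earns $0$. If $w\to v$ and $w\notin H_t$, then $g_{wv}$ beats $b_v$ by at least $2n+1-2(n+\frac18)=\frac34$.

Consider next a sampler. Her sample contains neither $a_z$ nor $b^*$, so $b_0$ beats $b^*$ by $32m-1$. She never adopts $a_v$. If her sample consists entirely of $b_v$, then $o$ beats $a_v$ by $1$. Otherwise the frequency of $b_v$ is at most $1-\frac1k$, and $c$ beats $a_v$ by at least $1$. Nor does she adopt $b_v$ for $1\le v<n$. The frequency of $c$ in her sample is either $0$ or at least $\frac1k=\frac{n+1}m$, and accordingly $b_0$ or $b_n$ beats $b_v$ by at least $2n+2$. Since $n$ has no predecessors, the claim follows.

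Put $\Pi_t:=H_t\cup W_t$. Then $\Pi_0=\emptyset$ and $\#(\Pi_t)\le k+1$. For $t<T$, (ii) gives $H_{t+1}\subseteq\Pi_t$. By (iii), either $W_{t+1}\subseteq W_t$, or $W_{t+1}$ is a single vertex whose immediate predecessors lie in $\Pi_t$. Hence $\Pi_{t+1}$ arises from $\Pi_t$ by at most one legal placement followed by removals, and never more than $k+2$ pebbles are in use. By (i) and (ii), $z\in\Pi_{T-1}$. □

The second main result follows.

**Proposition 2** *Fix a rational $0\le\epsilon\le\frac12$, a sample size $r$, and $\lambda_1,\lambda_3>0$, $\lambda_2\ge0$. Given a two-player game with integer payoffs and a population size $N$, it is PSPACE-complete to decide whether the process converges. Hardness holds even if $N$ is written in unary and the only minimal curb set is a strict equilibrium. It is also PSPACE-hard to decide whether the process converges for all sufficiently large $N$.*

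**Proof:** Use the pebbling theorem with $K=3$. Instances with $k>n$ are trivial. Those with $k<\max\{3,r\}$ can be solved in polynomial time by listing all configurations of at most $k$ pebbles. For the remaining ones, form $G(D,k)$.

If $\mathrm{Peb}(D)\le k$, then by Lemmas 6 and 7 every state leads to the absorbing state $E$, for $N=2m$ and for all large $N$. If $\mathrm{Peb}(D)\ge k+3$, then by Lemma 8 the process started at $O$ never uses a curb strategy, whatever $N$ is. This proves both hardness claims.

For membership, a state is a list of counts and has polynomial length, even for $N$ in binary. A transition is possible if and only if each strategy whose count rises is an $\epsilon$-best reply to the current state or, if $\lambda_2>0$, to a possible sample. This can be tested in polynomial space. By Savitch's [1970] theorem, so can reachability and hence recurrence. Compute the minimal curb sets. Then check, for each recurrent state in turn, that one of them supports all states reachable from it. □

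The answers in the reduction are the same for all $\epsilon\le\frac12$. Hardness therefore persists if, as in Proposition 1, one asks about all small $\epsilon$ and then all large $N$. It also persists if best responders use exact best replies and only samplers use $\epsilon$-best replies, as in Blume's general model.

## 4 Selection

Now let $\eta>0$. A state is *stochastically stable* if its stationary probability has a positive limit as $\eta\to0$. With large samples, Blume's Proposition 4 shows that only states supported on minimal curb sets qualify. One might expect mistakes to make up for small samples, since they too supply new beliefs. They need not.

In $G(D,k)$, mistakes make every pattern of actual play possible. By (d)–(f), both $E$ and $O$ can then be reached from every state. The perturbed chain thus has a unique recurrent communication class, on which it is aperiodic because of inertia. Its transition probabilities are polynomials in $\eta$, of order equal to the least number of mistakes required.

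Young's [1993, Theorem 4] characterization applies to this class. I need only two special cases. If the process without mistakes has one recurrent communication class, its states are the stochastically stable ones. If it has two, and going from the first to the second takes more mistakes than going back, then the stochastically stable states are those of the first.

**Proposition 3** *Let $0\le\epsilon\le\frac12$ and $r\le k$. Let $N\ge16m$ be a multiple of $2m$ or sufficiently large. If $\mathrm{Peb}(D)\le k$, then $E$ is the only stochastically stable state of $G(D,k)$. If $\mathrm{Peb}(D)\ge k+3$, then no stochastically stable state uses a curb strategy. Hence, for fixed $\epsilon$ and $r$, it is PSPACE-hard to decide whether a strict equilibrium is stochastically stable, even if it is the only minimal curb set.*

**Proof:** In the first case $\{E\}$ is the only recurrent communication class without mistakes. In the second case, Lemmas 6 and 8 show that there are exactly two. One is $\{E\}$. The other contains $O$ and uses neither $a_z$ nor $b^*$.

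Starting at $E$, let $\lceil N/(16m)\rceil$ row agents play $o$ by mistake. By (f), all column agents can adopt $b_0$. All row agents can next adopt $c$, and $O$ is reached without further mistakes. Since $N\ge16m$, this takes at most $N/(8m)$ mistakes.

Conversely, any history from the class of $O$ to $E$ can be preceded by a mistake-free history from $O$. By Lemma 8, it therefore contains more than $N/(8m)$ mistakes. Young's result gives the second claim. The last one follows as in Proposition 2, with $N=16m$. □

The conclusion does not depend on mistakes being temporary.

**Corollary 2** *Let $\lambda_2=0$. Proposition 3 remains true if mistakes are replaced by mutations, which change an agent's adopted strategy.*

**Proof:** The unperturbed process is the same, and the perturbed one is irreducible and aperiodic. The route from $E$ to $O$ works as before.

Consider a history from $O$ to $E$ with at most $N/(8m)$ mutations in total. At each date, assign to each agent the last strategy she adopted as a reply, or her initial strategy if there is none. At most $N/(8m)$ agents ever play something other than their assigned strategy. The assigned strategies therefore form a history of the kind considered in Lemma 8. At its end some agent is assigned $a_z$, and so $\mathrm{Peb}(D)\le k+2$. □

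## 5 Examples

Binary trees of increasing height have unbounded pebbling numbers. For every sample size they therefore give games in which convergence fails at all population sizes. For the simple rule there is a much smaller example, which shows that the number four in Proposition 1 cannot be raised.

| | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $d$ | $d'$ |
|---|---|---|---|---|---|---|
| $c$ | 0, 4 | 0, 0 | 0, 3 | 0, −111 | 0, −9 | 0, −89 |
| $a_1$ | 1, −196 | −3, 0 | −3, −97 | −3, −11 | −3, 191 | −3, −189 |
| $a_2$ | −3, −196 | 1, 0 | −3, −97 | −3, −11 | −3, −109 | −3, 11 |
| $a_3$ | −3, −196 | −3, 0 | 1, −97 | −3, 89 | −3, 191 | −3, 111 |
| $a_4$ | −3, 0 | −3, 0 | −3, 0 | 1, 1 | −3, 0 | −3, 0 |

To reach the strict equilibrium $(a_4,b_4)$, the row population must hold sizable shares of $a_1$, $a_2$ and $a_3$ at once. It can assemble any two of them, but it must give one up before it can acquire the third.

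**Proposition 4** *In every game whose payoffs differ from those above by less than $\frac14$, the only minimal curb set is $\{a_4\}\times\{b_4\}$. For all $0\le\epsilon\le\frac12$ and all population sizes, the simple rule started at $(c,d)$ never uses $a_4$ or $b_4$.*

**Proof:** Suppose $x(a_4)=0$. Let $p_v:=100\,x(a_v)$ and $p:=p_1+p_2+p_3$. In the displayed game the columns earn

$$
\begin{array}{lll}
b_1:\ 4-2p, & b_2:\ 0, & b_3:\ 3-p,\\
b_4:\ p_3+p-111,\quad & d:\ 2p_1+2p_3-p_2-9,\quad & d':\ p_3+p-2p_1-89.
\end{array}
$$

Each best reply named in this paragraph wins by at least $1$, and so survives the perturbation. The best reply to $a_1$, $a_2$ or $a_3$ is $d$ or $d'$, and the best reply to either of these is $c$. Thus every curb set contains $a_4$ or $c$. The best reply to $b_v$ is $a_v$. The best replies to

$$(p_1,p_2,p_3)=(0,0,0),\quad(2,0,0),\quad(4,0,0),\quad(15,70,15)$$

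are $b_1$, $b_3$, $b_2$ and $b_4$, in this order. Hence a curb set that contains $c$ also contains $a_1$, $a_3$, $a_2$ and $a_4$. Since $(a_4,b_4)$ is a strict equilibrium, it is the only minimal curb set.

An $\epsilon$-best reply in the perturbed game is less than $1$ below the best payoff in the displayed game. For a state with $x(a_4)=y(b_4)=0$, define the following subsets of $\{1,2,3\}$:

$$H:=\{v\mid p_v>10\},\qquad W:=\{v\mid y(b_v)>\tfrac12\}.$$

At such a state the possible adoptions are restricted as follows.

- If $a_v$ is adopted, comparison with $c$ gives $y(b_v)>\frac12$. So $v\in W$, and $v\neq4$.
- If $b_1$ or $b_3$ is adopted, comparison with $b_2$ gives $p<4$. So $H=\emptyset$.
- If $b_2$ is adopted, comparison with $d$ gives $2(p_1+p_3)<p_2+10$. So either $2\in H$ or $H=\emptyset$.
- If $b_4$ is adopted, comparisons with $b_2$, $d'$ and $d$ give $p_3>110-p$, $2p_1>21$ and $2p_2>p_1+101$. So $H=\{1,2,3\}$.

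Let $Z$ be the set of states with $x(a_4)=y(b_4)=0$ and $\#(H\cup W)\le2$. It contains $(c,d)$, and I claim that it cannot be left. In $Z$ neither $a_4$ nor $b_4$ is adopted. Let $H',W'$ be the sets of the next period. Then $H'\subseteq H\cup W$. If $W'\subseteq H\cup W$ as well, we are done. Otherwise $W'=\{v\}$ for some $v\notin H\cup W$, and $b_v$ was adopted. This forces $H=\emptyset$, so that $H'\cup W'\subseteq W\cup\{v\}$, which has at most two elements. □

Adding strategies that are strictly dominated by a wide margin, and exchanging the players, gives open sets of counterexamples of every size $i\times j$ with $\min\{i,j\}\ge5$ and $\max\{i,j\}\ge6$.

## 6 Conclusion

With small $\epsilon>0$ and large populations, inertia can replace sampling in all $i\times j$-games, for every $j$, exactly when $i\le4$. For unrestricted sizes, no polynomial-time test on the payoffs identifies the games in which it can, unless P = PSPACE. Neither samples of a fixed size nor rare mistakes make the long run tractable.

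I have not decided whether the simple rule converges in every $5\times5$-game. By Lemma 5, a counterexample would need a class that uses exactly the four non-curb strategies of each player. The proof of Proposition 1 also uses $\epsilon>0$, and I make no corresponding claim for exact best replies.

## References

Basu, K. and J. W. Weibull [1991], "Strategy Subsets Closed under Rational Behavior," *Economics Letters* 36, 141–146.

Benisch, M., G. B. Davis and T. Sandholm [2010], "Algorithms for Closed Under Rational Behavior (CURB) Sets," *Journal of Artificial Intelligence Research* 38, 513–534.

Blume, A. [1994], "Learning, Experimentation, and Long-Run Behavior in Games," working paper, University of Iowa.

Chan, S. M., M. Lauria, J. Nordström and M. Vinyals [2015], "Hardness of Approximation in PSPACE and Separation Results for Pebble Games," *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*. Full version: arXiv:2305.19104.

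Fabrikant, A. and C. H. Papadimitriou [2008], "The Complexity of Game Dynamics: BGP Oscillations, Sink Equilibria, and Beyond," *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*.

Gaunersdorfer, A. and J. Hofbauer [1995], "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games and Economic Behavior* 11, 279–303.

Gilbert, J. R., T. Lengauer and R. E. Tarjan [1980], "The Pebbling Problem Is Complete in Polynomial Space," *SIAM Journal on Computing* 9, 513–524.

Hurkens, S. [1995], "Learning by Forgetful Players," *Games and Economic Behavior* 11, 304–329.

Kandori, M., G. J. Mailath and R. Rob [1993], "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica* 61, 29–56.

Mirrokni, V. and A. Skopalik [2009], "On the Complexity of Nash Dynamics and Sink Equilibria," arXiv:0902.0382.

Savitch, W. J. [1970], "Relationships between Nondeterministic and Deterministic Tape Complexities," *Journal of Computer and System Sciences* 4, 177–192.

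Viossat, Y. [2015], "Game Dynamics and Nash Equilibria," arXiv:1211.5329.

Young, H. P. [1993], "The Evolution of Conventions," *Econometrica* 61, 57–84.

Young, H. P. [1998], *Individual Strategy and Social Structure*, Princeton University Press.
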